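\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Polynomial-Time Resilient Consensus with H\"older-Regular Convex Constraints on Redundant Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies constrained consensus in $\R^n$ among $m$ agents on a time-varying directed network, where each agent also hears up to $\kappa$ Byzantine agents per step. We assume network and constraint redundancy at the threshold $n\kappa$ of Wang, Mou and Sundaram, but only jointly over windows of $T$ steps. For arbitrary closed convex constraints with a common point, we give a synchronous algorithm that drives every state to the feasible point of least norm, whatever the attackers do. If the constraints obey a H\"older error bound, as all semialgebraic constraints do, the convergence is exponential. With $T$ and $m$ known, the time constant is $O(Tn^4\log(2nm))$ divided by the H\"older exponent. It remains polynomial when they are unknown. By a recent algorithm for the colorful Carath\'eodory problem, each step takes expected polynomial time, given projections onto the local sets. The algorithm uses memory and auxiliary messages of polynomial length. Some departure from the usual scheme is necessary: on a semialgebraic instance satisfying the redundancy conditions, every update that projects a convex combination of normal states has error $\Omega(t^{-1/2})$.
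\end{abstract}

\begin{IEEEkeywords}
Byzantine resilience; Constrained consensus; Cutting planes
\end{IEEEkeywords}

\section{Introduction}
Many coordination tasks require a group of agents to settle on one vector that satisfies constraints known only locally. In the standard solution, each agent averages the states of its neighbors and projects the result onto its own constraint set \cite{NOP}. This converges exponentially when the sets intersect in a linearly regular way \cite{NL}, at a rate that deteriorates with the regularity constant.

A single agent that reports false states can defeat this scheme. Against such \emph{Byzantine} agents, the average must be replaced by a rule that filters the received data. Since filtering also discards correct data, both the network and the constraints must be redundant. We ask whether the redundancy used in the literature suffices for an \emph{efficient} algorithm, whose number of steps and work per step are polynomial in the dimension, the number of agents, the number of attackers and the number of correct digits.

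\textit{Literature review:} Scalar resilient consensus can be achieved by discarding extreme values \cite{LZKS}. For vectors, one can use Tverberg points or intersections of convex hulls \cite{MHVG,Vaidya}. With $\kappa$ Byzantine neighbors in dimension $n$, an agent then loses the information of up to $n\kappa$ normal neighbors.

The work closest to ours is that of Wang, Mou and Sundaram \cite{WMS}. They combine such a rule with projections on time-varying networks and introduce network and constraint redundancy conditions. Their main theorem asserts exponential convergence to a common feasible point. An agent with $d$ neighbors processes $\binom{d-1}{n\kappa+1}$ subsets per step, and the guaranteed weights are smaller than the reciprocal of this number. Zhu, Velasquez and Liu \cite{ZVL} note that the proof in \cite{WMS} is incomplete and that constrained consensus is not exponential in general. They prove exponential convergence for affine constraints on a fixed graph, with a similar enumeration of subsets. Exponential convergence is also known on complete graphs for regular sets meeting in a single point \cite{ZLVL1}, while the subgradient method of \cite{ZLVL2} uses diminishing steps. The set intersection algorithms of \cite{LV} need less redundancy, but they transmit entire sets.

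Tverberg partitions have recently been shown to be computable in expected polynomial time \cite{CC}. This speeds up the treatment of one subset in the above rules. It affects neither the number of subsets nor the speed of convergence.

\textit{Statement of Contributions:} We strengthen \cite[Theorem~2]{WMS} at the same threshold $n\kappa$ (Theorem~\ref{th:main} and Corollaries~\ref{co:holder} and~\ref{co:unknown}).
\begin{enumerate}[label=(\textbf{\alph*}),leftmargin=*]
\item For all closed convex constraints, the states converge with an explicit error bound. The limit is the feasible point of least norm, so the attackers cannot influence it.
\item Under a H\"older error bound the convergence is exponential. With $T$ and $m$ known, the time constant is linear in $T$, polynomial in $n$ and logarithmic in $m$. The constant of the error bound enters the number of steps only through its logarithm.
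\item Each step takes expected polynomial time.
\item Redundancy is required only over windows of time. No single graph needs to be rooted.
\end{enumerate}
Item (\textbf{b}) covers all semialgebraic constraints. In contrast, Proposition~\ref{pr:slow} shows that the exponential rate asserted in \cite{WMS} fails already for a parabola and a half-plane. The price of the improvement is that the agents keep memory, count steps from a common start, and exchange messages whose length grows polynomially with time.

The algorithm is a distributed ellipsoid method \cite{GLS}; for distributed cutting-plane methods without attackers, see \cite{BNA}. It rests on three ingredients. The first is a rule that relays a separating hyperplane through untrusted neighbors without loss of depth. The second is a way to query \emph{exactly} the same point although the agents agree only approximately. The third is a way to agree on a useful update when the hyperplanes of different agents nearly cancel. We borrow the elimination of groups known to contain a faulty party \cite{HMP}, the amortized midpoint rule \cite{CFN}, agreement one coordinate at a time \cite{MHVG}, shifted rounding \cite{SZ}, and Lepski's selection rule \cite{Lepski}.

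Section~\ref{sec:prob} states the problem. Section~\ref{sec:cut} introduces resilient cuts. Section~\ref{sec:main} presents the consensus algorithm and the main result. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\B$ for the closed unit ball, and $e_1,\dots,e_n$ for the standard basis. An affine map of $\R^n$ is identified with its $(n+1)\times(n+1)$ matrix with last row $(0,\dots,0,1)$. Its \emph{entries} are those of the first $n$ rows, so there are at most $2n^2$ of them.

\section{Problem Formulation}\label{sec:prob}
We use the model of \cite{WMS}. The normal agents form the set $\V=\{1,\dots,m\}$ and communicate in synchronous steps $t=0,1,\dots$ over a directed graph $\mathbb{G}(t)$. At step $t$, agent $i$ hears the normal agents in $\mathcal{N}_i(t)\subseteq\V$, where $i\in\mathcal{N}_i(t)$.

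\subsection{Consensus with Local Constraints}
Agent $i$ has a closed convex set $\X_i\subseteq\R^n$, which it accesses through the projection $\mathcal{P}_i$ onto $\X_i$. We assume $\X=\bigcap_{i\in\V}\X_i\neq\emptyset$. Let $x^*$ be the point of $\X$ of least norm, and let $r=\|x^*\|$. The algorithms of \cite{NOP,WMS,ZVL} have the form
\begin{equation}\label{eq:old}
x_i(t+1)=\mathcal{P}_i(v_i(t)),
\end{equation}
where $v_i(t)$ is a convex combination of normal states at time $t$.

Call a nonempty set $S\subseteq\V$ \emph{determining} if $\bigcap_{j\in S}\X_j=\X$. For $s\ge0$, let $\omega(s)$ be the supremum of $\dist(y,\X)$ over all $y$ with $\|y\|\le r+1$ such that
\[
\max_{j\in S}\dist(y,\X_j)\le s\quad\text{for some determining }S.
\]
The function $\omega$ is finite and nondecreasing. There are finitely many $S$, so compactness gives $\omega(s)\to0$ as $s\to0$. The constraints obey a \emph{H\"older error bound} if
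\begin{equation}\label{eq:holder}
\omega(s)\le Cs^\theta\quad\text{for all }s\ge0,
\end{equation}
for some $C\ge0$ and $\theta\in(0,1]$. Linear regularity is the case $\theta=1$. The agents know none of $r$, $\omega$, $C$ and $\theta$.

\subsection{Consensus Under Attack}
At each step, each normal agent also receives up to $\kappa$ messages from Byzantine agents, where $\kappa$ is known. These messages are arbitrary and may differ between receivers. The attackers know the whole execution and may change their connections at every step. Messages carry no identities, so a sender cannot be tracked over time.

\subsection{The Problem: Efficient Resilient Constrained Consensus}
We seek an algorithm that keeps $x_i(t)\in\X_i$ and drives all normal states to one point of $\X$. Under \eqref{eq:holder}, it should reach accuracy $\eta$ with a number of steps and an amount of computation that are polynomial in the size of the system and in $\log(1/\eta)$.

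\section{An Algorithm to Achieve a Resilient Cut}\label{sec:cut}
Suppose that all normal agents examine the same point $y$. An agent whose constraint excludes $y$ knows a hyperplane that separates $y$ from $\X$. This section shows how other agents can obtain such a hyperplane from their neighbors.

\subsection{Resilient Cuts}
\begin{definition}[Resilient cut]
Let $\Xi\subseteq\R^n$ be nonempty and let $\beta>0$. A vector $a$ is a \emph{$(\Xi,\beta)$-cut} if $a^\top\xi\ge\beta$ for all $\xi\in\Xi$. A vector computed from a received list is a \emph{resilient cut} if it is a $(\Xi,\beta)$-cut whenever all normal vectors of the list are.
\end{definition}

We need a conic form of Tverberg's theorem, proved in the Appendix.

\begin{lemma}\label{le:ray}
Let $k\ge0$, and consider $nk+1$ rational vectors in $\R^n$ whose convex hull does not contain $0$. They can be divided into $k+1$ parts whose convex hulls contain points $p_0,\dots,p_k$, respectively, that are positive multiples of one nonzero vector. Such \emph{ray points} can be computed in expected polynomial time.
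\end{lemma}

\subsection{An Algorithm for Resilient Cuts}
\begin{algo}[Local rules]\label{al:local}\mbox{}

\textsc{Cut}. The input is a list of received vectors.
\begin{enumerate}[leftmargin=*]
\item Set $k=\kappa$.
\item While the convex hull of the list contains $0$, delete at most $n+1$ vectors whose convex hull contains $0$, and decrease $k$ by one.
\item If $k\ge0$ and at least $nk+1$ vectors remain, return the \emph{longest} ray point of any $nk+1$ of them. Otherwise return nothing.
\end{enumerate}

\textsc{Ascend}. The inputs are a direction $h$, the agent's own vector $z_i$, and received vectors $z_j$.
\begin{enumerate}[leftmargin=*]
\item If at most $n\kappa$ received vectors satisfy $h^\top z_j>h^\top z_i$, return $z_i$.
\item Otherwise take the $n\kappa+1$ vectors with the largest $h^\top z_j$. Return $z_i+p$, where $p$ is the \emph{shortest} ray point of their differences $z_j-z_i$.
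\end{enumerate}
\end{algo}

\begin{theorem}[Validity of Algorithm~\ref{al:local}]\label{th:local}
Suppose that at most $\kappa$ received vectors are Byzantine.
\begin{enumerate}[label=\textbf{\alph*}.,leftmargin=*]
\item Let all normal vectors be $(\Xi,\beta)$-cuts. Then any output of \textsc{Cut} is a $(\Xi,\beta)$-cut in the convex hull of the list. There is an output whenever the list contains at least $n\kappa+1$ normal vectors.
\item The output $z$ of \textsc{Ascend} is a convex combination of $z_i$ and the normal received vectors. It satisfies $h^\top z\ge c$ whenever $z_i$ does, or at least $n\kappa+1$ normal received vectors do.
\end{enumerate}
\end{theorem}

\begin{remark}
The number $n\kappa+1$ in part \textbf{a} cannot be lowered for any rule when $\kappa\ge1$. Let the list contain $\kappa$ copies of each vertex of a simplex with $0$ in its interior. Any vertex may be the Byzantine one, so a resilient cut must be a nonzero vector in the cone of every $n$ vertices. No such vector exists. Part \textbf{b} is a variant of \cite[Lemma~1]{WMS} that uses a single subset, selected by $h$.
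\end{remark}

\subsection{Proof of Theorem~\ref{th:local}}
\textbf{a.} The $(\Xi,\beta)$-cuts form a convex set that excludes $0$ and is closed under multiplication by scalars at least $1$. Hence every deleted group contains a Byzantine vector, and so at most $n$ normal ones. Throughout the loop, the list therefore contains at most $k$ Byzantine vectors; in particular $k\ge0$. If it started with at least $n\kappa+1$ normal vectors, it still contains at least $nk+1$.

One of the $k+1$ parts in Lemma~\ref{le:ray} is entirely normal, so its ray point is a $(\Xi,\beta)$-cut. The longest ray point is a multiple of this one by a factor at least $1$, and it lies in the convex hull of its own part.

\textbf{b.} In step 2 all differences have positive inner product with $h$, so Lemma~\ref{le:ray} applies with $k=\kappa$. Some part is entirely normal; let $p'$ be its ray point. The output lies on the segment from $z_i$ to $z_i+p'$, which proves the first claim. The output is also a convex combination of selected vectors. Thus $h^\top z$ is at least the $(n\kappa+1)$-th largest received value, which exceeds $h^\top z_i$. In step 1, fewer than $n\kappa+1$ values exceed $h^\top z_i$, and both claims are immediate. \hfill$\blacksquare$

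\subsection{Computational Complexity Analysis}\label{sec:cx}
A group to delete is the support of a basic solution of $\sum_jw_ja_j=0$, $\sum_jw_j=1$, $w\ge0$. Thus \textsc{Cut} solves at most one linear program per received vector, and each rule uses Lemma~\ref{le:ray} at most once. Both run in expected time polynomial in the bit length of the input. Here and below, randomness affects only the running time.

Repeated use of the rules could make bit lengths grow quickly, so we truncate. To \emph{truncate to accuracy $\chi$} is to round each coordinate toward zero to a multiple of the largest power of two not exceeding $\chi/n$. This moves a vector by at most $\chi$ and does not increase its norm.

\section{Resilient Constrained Consensus}\label{sec:main}

\subsection{The Consensus Algorithm}
For now the agents know $m$ and the window length $T$ of Assumption~\ref{as:red} below. Upper bounds serve equally well. Put
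\begin{gather*}
\mu=\frac1{8n},\qquad \rho=(2nm)^{-n-1},\qquad g=\frac{\rho}{1000n^3m},\\
\Delta=\frac{g}{32n^2},\qquad \delta=\frac{\rho\Delta}{4nm},\qquad H=\Big\lceil\log_2\frac{4n}{\delta}\Big\rceil .
\end{gather*}
The algorithm consists of independent \emph{runs}. A run has an integer parameter $L\ge1$, and uses
\[
\epsilon=2^{-L},\qquad N=33n^2L,\qquad D=2^{L+N+1}.
\]
It calls three routines. In each, a message is discarded if it does not have the prescribed precision and size.

\smallskip
\textsc{Test}$(y)$, $2T$ steps. Vectors are truncated to accuracy $\chi_1=\epsilon^2/((2T+1)D)$, and received vectors of norm above $D$ are discarded. Agent $i$ truncates $\mathcal{P}_i(y)-y$, and \emph{holds} the result as its cut if its norm exceeds $2\epsilon$. At every step, agents that hold a cut send it. The others apply \textsc{Cut} and hold the truncated output, if there is one. After $T$ steps, every agent without a cut raises a \emph{flag}. During the remaining $T$ steps, flags are sent as well, and an agent that hears $\kappa+1$ flags in one step raises its own.

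\smallskip
\textsc{Halve}, $T$ steps. Each agent copies a scalar into an upper and a lower register. At every step it raises the upper register to the $(\kappa+1)$-th largest upper value received, if that exists and is larger. It treats the lower register symmetrically. The new scalar is the midpoint of the two registers, which has one more binary digit.

\smallskip
\textsc{Agree}$(u_i)$, $(nH+1)T$ steps. Let $\Theta=(nH+1)(T+1)$. The input and all computed vectors are truncated to accuracy $\chi_2=\delta/(6n\Theta)$, and received vectors outside $\B$ are discarded. A \emph{push along $h$} consists of $T$ steps in which every agent sends its vector and applies \textsc{Ascend}. Let $h_1,\dots,h_{2nm}$ be the directions
\[
\pm(1,\sigma,\dots,\sigma^{n-1})^\top,\qquad \sigma=\tfrac1{nm},\tfrac2{nm},\dots,1.
\]
For all $\ell$ in parallel, the agents start from their inputs $u_i$ and push along $h_\ell$. Then, for $q=1,\dots,n$ in turn, they repeat the following $H$ times: push two copies of the current vector along $e_q$ and $-e_q$ in parallel, and average the results. Agent $i$ ends with the stacked vector $\bz_i=(z_i^1,\dots,z_i^{2nm})$.

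\smallskip
For a nonzero stacked vector $\bz=(z^\ell)$, define
\begin{align}
G_{\bz}(\xi)&=\frac1{\|\bz\|^2}\sum_\ell\big((z^\ell)^\top\xi+\|z^\ell\|\big)z^\ell,\label{eq:G}\\
M_{\bz}(\xi)&=(1-3\mu^2)\big(\xi+\mu\,G_{\bz}(\xi)\big).\label{eq:M}
\end{align}
The affine map $M_{\bz}$ is a weighted average of ellipsoid updates. It depends continuously on $\bz$, so the agents need not agree on a choice among the $z^\ell$.

\begin{algo}[One run at agent $i$]\label{al:run}
Let $F_0(x)=2^{-L}x$. For $k=0,\dots,N-1$, the agent holds its own copies of affine maps $M_1,\dots,M_k$ and performs the following stage.
\begin{enumerate}[leftmargin=*]
\item Put $K=4n^2k+1$, $g_j=4^{j-k}g$ and $\nu_j=2^{j-k}/(32n^2)$. For each shift $s\in\{0,\frac1K,\dots,\frac{K-1}K\}$, form $\widehat M_j$ by replacing every entry $b$ of the copy of $M_j$ with $g_j\lfloor b/g_j+s\rfloor$. Define $A^s$ and $y^s$ by
\[
\widehat M_k\cdots\widehat M_1F_0(x)=A^s(x-y^s).
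\]
Call $s$ \emph{$c$-clear} if each number $b/g_j+s$ is at distance more than $c\nu_j$ from the integers.
\item Run \textsc{Test}$(y^s)$ for all $s$ in parallel. \emph{Record} $y^s$ if $s$ is $1$-clear and the flag of its test is raised.
\item Choose a $2$-clear $s$. Let $a$ be the cut held in its test, or $a=-y^s$ if none is held. Let $u_i$ be a positive rational multiple of $-(A^s)^{-\top}a$ with $\frac12\le\|u_i\|\le1$. If $a=0$, let $u_i=e_1$.
\item Run \textsc{Agree}$(u_i)$. The copy of $M_{k+1}$ is $M_{\bz_i}$, with each entry approximated within $\delta$ at a fixed binary precision.
\item Apply \textsc{Halve} three times to all entries of $M_1,\dots,M_k$ in parallel.
\end{enumerate}
The output is a recorded point of least norm. If there is none, or if some instruction cannot be carried out, the output is $0$.
\end{algo}

A stage takes $(nH+6)T$ steps, so a run takes $\tau L$ steps, where
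\begin{equation}\label{eq:tau}
\tau=33n^2(nH+6)T=O\big(Tn^4\log(2nm)\big).
\end{equation}
The \emph{consensus algorithm} performs runs with $L=1,2,4,\dots$. Agent $i$ starts at any point of $\X_i$. Whenever a run ends with output $y$, it sets its state to $\mathcal{P}_i(y)$.

\begin{remark}
Theorem~\ref{th:local}\textbf{a} needs the normal cuts to exclude a common point. Agreeing on each query to precision $2^{-L}$ would take order $L$ halvings per stage and order $L^2$ per run, which does not give an exponential rate. Instead, the agents keep refining the factors $M_j$, so that older factors are known more precisely. Rounding with several shifts then produces a query that is exactly common. The length of a stage does not depend on $L$.
\end{remark}

\subsection{Main Result: Resilient Constrained Consensus}
For $S\subseteq\V$, let
\[
\Phi_t(S)=\{i\in S:\ |\mathcal{N}_i(t)\setminus S|\le n\kappa\}.
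\]
These are the members of $S$ that may learn nothing from outside $S$ at step $t$. The map $\Phi_t$ is monotone under inclusion.

\begin{definition}[Persistent set]
A set $S$ is \emph{persistent at $t$} if $\Phi_{t+T-1}\circ\cdots\circ\Phi_t(S)\neq\emptyset$.
\end{definition}

\begin{assumption}[Redundancy conditions]\label{as:red}
There is an integer $T\ge1$ such that, for every $t$:
\begin{enumerate}[label=\textbf{\alph*}.,leftmargin=*]
\item \textit{[Network redundancy]} Any two sets persistent at $t$ intersect.
\item \textit{[Constraint redundancy]} Every set persistent at $t$ is determining.
\end{enumerate}
\end{assumption}
If the assumption holds for $T$, it holds for every larger value. Define the nondecreasing function
\[
\psi(s)=\sqrt{s^2+2rs+2r\,\omega(3s)},
\]
which tends to $0$ as $s\to0$.

\begin{theorem}[Resilient constrained consensus]\label{th:main}
Let the sets $\X_i$ be closed and convex with $\X\neq\emptyset$, and let Assumption~\ref{as:red} hold. Under any attack with at most $\kappa$ Byzantine neighbors per agent and step, the consensus algorithm keeps $x_i(t)\in\X_i$ and satisfies
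\begin{equation}\label{eq:main}
\|x_i(t)-x^*\|\le\psi\big(2^{-t/(4\tau)}\big)
\end{equation}
for all $i\in\V$ and $t\ge4\tau\log_2(r+2)$. In particular, all normal states converge to $x^*$. The message length and the expected computation of an agent at step $t$ are polynomial in $n,m,\kappa,T$ and $t$, where a projection counts as one operation.
\end{theorem}

We first collect the properties of the routines, with proofs in the Appendix. For a given run, let $\Z=x^*+\epsilon\B$.

\begin{lemma}\label{le:routines}
Under Assumption~\ref{as:red}, the following hold.
\begin{enumerate}[label=\textbf{\alph*}.,leftmargin=*]
\item \textit{[Test]} Let $2^L\ge r+1$, and let all normal agents test the same $y$, with $\|y\|\le2^{L+N}$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item every cut $a$ held by a normal agent satisfies $a^\top(x-y)>0$ for all $x\in\Z$;
\item if a normal agent raises its flag, then $y$ is within $3\epsilon$ of $\X_j$ for all $j$ in some determining set;
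\item at the end, all normal agents hold cuts or all have raised their flags.
\end{enumerate}
\item \textit{[Halve]} The interval spanned by the normal scalars is replaced by a subinterval of at most half its length.
\item \textit{[Agree]} If $\frac12\le\|u_i\|\le1$ for all $i\in\V$, then the convex hull of the $u_i$ contains points $z^\ell$ such that $\|z_i^\ell-z^\ell\|\le\delta$ for all $i,\ell$, and $\max_\ell\|z^\ell\|\ge\rho$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One run]\label{le:run}
Under Assumption~\ref{as:red}, if $2^L\ge r+1$, then the output $y$ of every normal agent satisfies $\|y-x^*\|\le\psi(2^{-L})$.
\end{lemma}

\begin{proof}
\emph{Step 1: the copies stay close.} We show by induction that the agents complete $k$ stages, and that then for each $j\le k$:
\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item the normal copies of any entry of $M_j$ span an interval of length at most $8^{j-k}\Delta$;
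\item every normal copy of $M_j$ is entrywise within $\Delta/2$ of one map $M_j^\circ$ of the form \eqref{eq:M}, which does not depend on $k$.
\end{enumerate}
Assume this for $k$. The matrix of $G_{\bz}$ is a convex combination of matrices $u\,[u^\top\ 1]$ with $\|u\|=1$. Hence $\|M_j^\circ-I\|\le3\mu^2+\sqrt2\mu<\frac14$. Rounding changes an entry by less than $g_j\le g$. So every copy and every rounded copy $M$ satisfies $\|M-I\|\le\frac13$, which gives
\begin{equation}\label{eq:norms}
\|M\|\le\tfrac43,\qquad\|M^{-1}\|\le\tfrac32 .
\end{equation}
In particular, $y^s$ is defined and $\|y^s\|\le2^L(3/2)^k\le2^{L+N}$.

One entry of $M_j$ prevents at most $4\nu_jK+1$ shifts from being $2$-clear. Since $\sum_j\nu_j\le1/(16n^2)$, at most $K/2+2n^2k<K$ shifts are excluded. So each agent has a $2$-clear shift. By (I1), the numbers $b/g_j$ of two agents differ by at most $\nu_j$. This has two consequences.
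\begin{itemize}[leftmargin=*]
\item A shift that is $1$-clear for one agent gives the same $y^s$ at all agents, so Lemma~\ref{le:routines}\textbf{a} applies to its test.
\item A shift that is $2$-clear for one agent is $1$-clear for all.
\end{itemize}

Every agent therefore obtains a vector $u_i$. Let $\bz=(z^\ell)$ be given by Lemma~\ref{le:routines}\textbf{c}, and put $M_{k+1}^\circ=M_{\bz}$. We have $\|\bz\|\ge\rho$ and $\|\bz_i-\bz\|\le\sqrt{2nm}\,\delta<\rho$. The unit vectors $\mathbf{w}=\bz/\|\bz\|$ and $\mathbf{v}=\bz_i/\|\bz_i\|$ thus satisfy $\|\mathbf{w}-\mathbf{v}\|\le2\sqrt{2nm}\,\delta/\rho$. The matrix of $G_{\bz}$ is $\sum_\ell w^\ell[(w^\ell)^\top\ \|w^\ell\|]$, so
\begin{align*}
\|G_{\bz}-G_{\bz_i}\|&\le\sqrt2\sum_\ell\|w^\ell-v^\ell\|\big(\|w^\ell\|+\|v^\ell\|\big)\\
&\le2\sqrt2\,\|\mathbf{w}-\mathbf{v}\|\le8nm\delta/\rho .
\end{align*}
As $\mu\le\frac18$, each entry of a new copy is within $nm\delta/\rho+\delta\le\Delta/2$ of the entry of $M_{\bz}$. This proves (I1) and (I2) for $j=k+1$. For $j\le k$ they follow from Lemma~\ref{le:routines}\textbf{b}.

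\emph{Step 2: a reference frame.} From now on, $M_j$ denotes the copy held by agent $1$ at the \emph{end} of the run, and $F_k=M_k\cdots M_1F_0$. The intervals in (I1) are nested, so each contains the corresponding entry of $M_j$. Put $\zeta=4ng$. A rounded copy formed after $k$ stages is entrywise within $2g_j$ of $M_j$, and hence $\|\widehat M_j-M_j\|\le4^{j-k}\zeta$. For $\widehat F=\widehat M_k\cdots\widehat M_1F_0$ we have
\[
\widehat FF_k^{-1}-I=\sum_{j=1}^k\widehat M_k\cdots\widehat M_{j+1}(\widehat M_j-M_j)M_j^{-1}\cdots M_k^{-1}.
\]
By \eqref{eq:norms}, its norm is at most $\frac32\zeta\sum_j2^{j-k}\le3\zeta$. Therefore
\begin{equation}\label{eq:frame}
\|\widehat F(x)-F_k(x)\|\le3\sqrt2\,\zeta\le5\zeta\quad\text{if }F_k(x)\in\B .
\end{equation}

By (I2) we also have
\begin{equation}\label{eq:ideal}
\|M_j-M_j^\circ\|\le n\Delta\le\mu^2/4 .
\end{equation}
The linear part of $M_j^\circ$ is $(1-3\mu^2)(I+\mu U)$, where $U$ is positive semidefinite with trace $1$. Its singular values exceed $\frac12$, and by \eqref{eq:ideal} they change by at most $\mu^2/4$ when we pass to $M_j$. Using $n\mu=\frac18$,
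\begin{align}
|\det M_j|&\ge(1-\tfrac{\mu^2}2)^n(1-3\mu^2)^n(1+\mu)\notag\\
&\ge(1-\tfrac7{16}\mu)(1+\mu)\ge1+\tfrac\mu2\ge2^{1/(16n)}.\label{eq:det}
\end{align}

\emph{Step 3: some stage succeeds.} Call a stage \emph{successful} if some normal agent holds no cut for its chosen shift $s$, and $\|y^s\|\le r+\epsilon$. Suppose that no stage is successful. We show that $F_k(\Z)\subseteq\B$ for all $k\le N$. This holds for $k=0$ because $2^L\ge r+1$.

Assume it for $k$, and consider the vector $a$ that agent $i$ selects in the next stage. If $a$ is a cut, then $a^\top(x-y^s)>0$ on $\Z$ by Lemma~\ref{le:routines}\textbf{a}(i). Otherwise $a=-y^s$ with $\|y^s\|>r+\epsilon$, and the same inequality holds because $\|x\|\le r+\epsilon$ on $\Z$. In both cases $u_i^\top\widehat F(x)<0$ on $\Z$. By \eqref{eq:frame}, $u_i^\top\xi\le5\zeta$ for all $\xi\in F_k(\Z)$. By convexity, $(z^\ell)^\top\xi\le5\zeta$ for all $\ell$.

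Fix $\xi\in F_k(\Z)$. Since $0\le(z^\ell)^\top\xi+\|z^\ell\|\le2\|z^\ell\|$, formula \eqref{eq:G} gives $\|G_{\bz}(\xi)\|\le2$ and
\[
\xi^\top G_{\bz}(\xi)\le\frac{10\zeta\sum_\ell\|z^\ell\|}{\|\bz\|^2}\le\frac{10\zeta\sqrt{2nm}}{\rho}\le\frac\mu2 .
\]
Hence $\|\xi+\mu G_{\bz}(\xi)\|^2\le1+5\mu^2$, and
\[
\|M_{\bz}(\xi)\|\le(1-3\mu^2)(1+\tfrac52\mu^2)\le1-\tfrac12\mu^2 .
\]
By \eqref{eq:ideal}, $\|M_{k+1}(\xi)\|\le1$. This completes the induction.

Now $F_0(\Z)$ is a ball of radius $2^{-2L}$. By \eqref{eq:det}, the volume of $F_N(\Z)$ is at least $2^{-2Ln+N/(16n)}=2^{Ln/16}$ times that of $\B$. This contradicts $F_N(\Z)\subseteq\B$.

\emph{Step 4: the output.} In a successful stage, not all agents hold a cut for the shift $s$. By Lemma~\ref{le:routines}\textbf{a}(iii), all raise their flags. The shift is $1$-clear for all of them, so all record $y^s$. Thus every output $y$ has $\|y\|\le r+\epsilon$. Since $y$ was recorded, Lemma~\ref{le:routines}\textbf{a}(ii) gives $\dist(y,\X)\le\omega(3\epsilon)$.

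The least-norm point satisfies $(x^*)^\top(x-x^*)\ge0$ for all $x\in\X$. Hence $(x^*)^\top(y-x^*)\ge-r\,\omega(3\epsilon)$, and
\[
\|y-x^*\|^2=\|y\|^2-r^2-2(x^*)^\top(y-x^*)\le\psi(\epsilon)^2 .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}:}
The run with parameter $L$ ends at time $\tau(2L-1)$. At a time $t\ge4\tau\log_2(r+2)$, the last completed run therefore has $L>t/(4\tau)$, and so $2^L\ge r+1$. The projection $\mathcal{P}_i$ is nonexpansive and fixes $x^*$. Thus Lemma~\ref{le:run} gives \eqref{eq:main}.

The run in progress at time $t$ has $L\le t+1$. It executes $O(n^2N+nm)$ instances of the local rules in parallel, each on at most $m+\kappa$ messages. Every accepted number has $O(L+N+\log(T/\delta))$ bits. The remaining operations are products and inverses of at most $N$ matrices with entries of polynomial length, and approximations of square roots. The complexity claim now follows from Section~\ref{sec:cx}. \hfill$\blacksquare$

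\begin{remark}[Justification of Assumption~\ref{as:red}]
The network condition in \cite[Assumption~2]{WMS} refers to the edges that their update happens to retain, so it has no meaning for another algorithm. It is verified in \cite[Corollary~1]{WMS} by showing that it holds whichever $n\kappa$ incoming edges each agent loses, and \cite{ZVL} assumes a condition of the same kind. The next corollary shows that this form of the condition implies ours.
\end{remark}

\begin{corollary}[Sufficient condition for redundancy]\label{co:suff}
Suppose that every set of at least $\varphi$ agents is determining. Call $t$ \emph{good} if every graph obtained from $\mathbb{G}(t)$ by deleting at most $n\kappa$ incoming edges per agent has at least $\varphi\ge1$ roots, that is, agents with a path to all others. If any $B$ consecutive steps include a good one, then Assumption~\ref{as:red} holds with $T=mB$.
\end{corollary}

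\begin{proof}
Let $t$ be good and $\Phi_t(S)=S\ne\emptyset$. Deleting all edges that enter $S$ is allowed, and it leaves all roots in $S$. Hence $|S|\ge\varphi$. Two such sets cannot be disjoint, since deleting the edges entering both would leave no root.

A window of $mB$ steps contains $m$ good steps. The iterates of a persistent set shrink at most $m-1$ times, so they are unchanged at some good step. The set therefore has at least $\varphi$ members. Likewise, the iterates of two disjoint persistent sets would both be unchanged at some good step, which is impossible.
\end{proof}

\subsection{Special Case: H\"older-Regular Constraints}
Under \eqref{eq:holder} we have, for $0\le s\le1$,
\begin{equation}\label{eq:C1}
\psi(s)\le C_1s^{\theta/2},\qquad C_1=\sqrt{1+2r+6rC}.
\end{equation}

\begin{corollary}[Exponential convergence]\label{co:holder}
In the setting of Theorem~\ref{th:main}, suppose that \eqref{eq:holder} holds, and let $\eta\in(0,1]$. Then $\|x_i(t)-x^*\|\le\eta$ for all $i\in\V$ and all
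\[
t\ge\frac{8\tau}{\theta}\log_2\frac{(r+2)C_1}{\eta}.
\]
Condition \eqref{eq:holder} holds whenever all $\X_i$ are semialgebraic.
\end{corollary}

\begin{proof}
The bound follows from \eqref{eq:main} and \eqref{eq:C1}. For the last claim we use the \L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^p\le c|f_1|$ for some integer $p\ge1$ and some constant $c$. Apply it on $(r+1)\B$ with $f_1=\max_{j\in S}\dist(\cdot,\X_j)$ and $f_2=\dist(\cdot,\X)$, for each determining $S$. Since $f_2$ is bounded, the largest $p$ works for all $S$.
\end{proof}

Knowledge of $T$ and $m$ can be removed at a polynomial cost.

\begin{corollary}[Unknown network parameters]\label{co:unknown}
There is an algorithm that uses only $n$ and $\kappa$, has polynomial cost per step as in Theorem~\ref{th:main}, and drives all normal states to $x^*$ under the hypotheses of that theorem. If \eqref{eq:holder} holds, then for an absolute constant $c$,
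\[
\|x_i(t)-x^*\|\le3\cdot2^{-t/\tau'}\quad\text{for }t\ge k_0\tau',
\]
where $\tau'=c\,k_0^5n^4\log(2n)$ and
\[
k_0=\big\lceil\max\{T,\ m,\ 4/\theta,\ \log_2C_1,\ \log_2(r+1)\}\big\rceil .
\]
\end{corollary}

\begin{proof}
Use epochs indexed by $E=1,2,4,\dots$, and let $\bar k=\lfloor E^{1/6}\rfloor$. In an epoch, for $k=1,\dots,\bar k$, perform one run with $k$ in place of both $T$ and $m$, and with $L=\lceil E/k^4\rceil$. By \eqref{eq:tau}, epoch $E$ ends by time $O(En^4\log(2n))$. For a suitable $c$, the last epoch completed by time $t\ge k_0\tau'$ thus has $E\ge k_0^5t/\tau'\ge k_0^6$.

Let $y_k$ be the outputs of agent $i$, and put $d_k=2^{-E/k^5}$. These numbers increase with $k$ and satisfy $d_k\le2^{-k}$. The agent selects the least $\hat k$ such that $\|y_{\hat k}-y_k\|\le2d_k$ for all $k$ with $\hat k\le k\le\bar k$. It sets its state to $\mathcal{P}_i(y_{\hat k})$.

As $E\to\infty$, Lemma~\ref{le:run} gives $y_{\bar k}\to x^*$, and $\|y_{\hat k}-y_{\bar k}\|\le2d_{\bar k}\to0$. This proves convergence. Under \eqref{eq:holder}, for $k_0\le k\le\bar k$, the same lemma gives
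\[
\|y_k-x^*\|\le C_12^{-\theta E/(2k^4)}\le C_1d_k^2\le d_k .
\]
So $k_0$ passes the selection test, and $\hat k\le k_0$. Consequently $\|y_{\hat k}-x^*\|\le3d_{k_0}\le3\cdot2^{-t/\tau'}$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Tangent Constraints}
Let $n=2$, and take the complete graph on $m=4\kappa+2$ agents. Half of them have the constraint $\{(p,q):q\ge p^2\}$ and start at $(1,1)$. The others have the constraint $\{(p,q):q\le0\}$ and start at $(1,0)$. Then $\X=\{0\}$, and any $\varphi=2\kappa+2$ agents are determining. If each agent loses at most $2\kappa$ incoming edges, every source component has at least $\varphi>m/2$ agents, so there is only one. Hence both \cite[Assumption~2]{WMS} and Assumption~\ref{as:red} hold.

\begin{proposition}\label{pr:slow}
On this instance, every update of the form \eqref{eq:old} satisfies $\dist(x_i(t),\X)\ge(1+8t)^{-1/2}$ for all $i$ and $t$.
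\end{proposition}

\begin{proof}
Put $b_t=(1+8t)^{-1/2}$. Then
\[
b_t^2/b_{t+1}^2=1+8b_t^2\ge(1+2b_{t+1}^2)^2,
\]
so $b_t\ge b_{t+1}+2b_{t+1}^3$. We claim that all states at time $t$ lie in the convex set $Q_t=\{p\ge b_t,\ q\ge0\}$. This is true at $t=0$. If it is true at $t$, then $v_i(t)=(p,q)\in Q_t$.

The projection of $(p,q)$ onto the half-plane is $(p,0)\in Q_{t+1}$. Its projection onto the other set is either $(p,q)$ itself or a point $(\bar p,\bar p^2)$ with $\bar p\ge0$ and
\[
p=\bar p+2\bar p(\bar p^2-q)\le\bar p+2\bar p^3 .
\]
In the latter case $\bar p\ge b_{t+1}$. So $x_i(t+1)\in Q_{t+1}$.
\end{proof}

Thus the exponential rate in \cite[Theorem~2]{WMS} does not hold as stated, and no other resilient convex combination can restore it. The same is true for every translate of the instance. All of these are semialgebraic, so our algorithm converges exponentially on them.

\subsection{A Network That Is Never Rooted}
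Let $\kappa\ge1$ and $m\ge2n\kappa+1$, and suppose that any $m-n\kappa$ agents are determining. At each step one agent, chosen cyclically, hears all the others, and the remaining agents hear no other normal agent. No $\mathbb{G}(t)$ is rooted, so \cite[Assumption~2]{WMS} fails. Take $T=m$. Some member of a persistent set survives its own turn, so the set has at least $m-n\kappa>m/2$ members. Hence Assumption~\ref{as:red} holds.

\section{Conclusion}\label{sec:con}
Under network and constraint redundancy at the threshold $n\kappa$, the normal agents can converge to the least-norm feasible point for arbitrary closed convex constraints. Under a H\"older error bound they can do so exponentially fast, with a polynomial time constant and expected polynomial work per step. Updates that only project convex combinations of states cannot achieve this rate. We have not optimized the power of $n$ in \eqref{eq:tau}, and we claim no exponential rate without \eqref{eq:holder}. It would be interesting to obtain the same guarantees without a common starting time, or with one vector per message.

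\section*{Appendix}

\subsection*{Proof of Lemma~\ref{le:ray}}
B\'ar\'any's colorful Carath\'eodory theorem \cite{Barany} states that if $d+1$ finite sets in $\R^d$ each contain $0$ in their convex hull, then $0$ is a convex combination of one point from each set. By \cite[Theorem~1.2]{CC}, for rational input, a Las Vegas algorithm finds such points and rational coefficients in expected time polynomial in the binary input length. This is our only use of \cite{CC}.

The case $k=0$ is trivial. For $k\ge1$ we use Sarkaria's lifting \cite{Sarkaria}. Let $a_j$ be the given vectors, let $f_1,\dots,f_k$ be the standard basis of $\R^k$, and put $f_0=-\sum_{l\ge1}f_l$. Each of the $nk+1$ sets $\{a_j\otimes f_l:0\le l\le k\}\subset\R^{nk}$ has mean $0$. We obtain labels $l(j)$ and convex weights $w_j$ with $\sum_jw_ja_j\otimes f_{l(j)}=0$. This equation says that the sums $\sum_{j:l(j)=l}w_ja_j$ all equal one vector $c$. Now $(k+1)c=\sum_jw_ja_j\ne0$. So each label has positive total weight $W_l$, and the points $p_l=c/W_l$ are as required. \hfill$\blacksquare$

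\subsection*{Proof of Lemma~\ref{le:routines}}
We use the following observation repeatedly.

\begin{lemma}\label{le:spread}
Suppose that at each time some normal agents are called \emph{informed}. Assume that informed agents stay informed, and that an agent with at least $n\kappa+1$ informed normal neighbors is informed one step later. If the set of uninformed agents at time $t$ is not persistent at $t$, then all agents are informed at time $t+T$.
\end{lemma}

\begin{proof}
The uninformed sets satisfy $S(t'+1)\subseteq\Phi_{t'}(S(t'))$, and each $\Phi_{t'}$ is monotone.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{le:routines}a}
All $x\in\Z$ satisfy $\|x-y\|\le D$. Let $v=\mathcal{P}_i(y)-y$. Since $x^*\in\X_i$, we have $\|v\|\le D$ and $v^\top(x^*-y)\ge\|v\|^2$. If agent $i$ starts with a cut, then $\|v\|>2\epsilon$, so
\[
v^\top(x-y)\ge\|v\|(\|v\|-\epsilon)>2\epsilon^2\quad\text{for all }x\in\Z .
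\]
A truncation lowers such an inner product by at most $\chi_1D=\epsilon^2/(2T+1)$. By induction and Theorem~\ref{th:local}\textbf{a}, after $j\le2T$ steps every normal cut has norm at most $D$ and is a $(\Z-y,\beta_j)$-cut, where $\beta_j=2\epsilon^2-(j+1)\chi_1D\ge\epsilon^2$. This proves (i). It also shows that holding a cut satisfies the hypotheses of Lemma~\ref{le:spread}.

Any $\kappa+1$ flags include a normal one. So if a normal flag is ever raised, some normal agent had no cut after $T$ steps. By Lemma~\ref{le:spread}, the agents that started without a cut form a persistent set, which is determining. For these agents $\|v\|\le2\epsilon+\chi_1\le3\epsilon$. This proves (ii).

After $T$ steps, the agents without a cut and the agents without a flag form disjoint sets. By Assumption~\ref{as:red}\textbf{a}, one of the two is not persistent. Lemma~\ref{le:spread} applies to flags as well, because $n\kappa\ge\kappa$. This proves (iii). \hfill$\blacksquare$

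\subsubsection*{Proof of Lemma~\ref{le:routines}b}
Let the normal scalars $b_i$ span $[b^-,b^+]$. The normal registers never leave this interval, because any $\kappa+1$ received values include a normal one. The set $\V$ is persistent. Let $c$ be the least of the $b_i$ such that $\{i:b_i\le c\}$ is persistent. Then $\{i:b_i<c\}$ is not persistent by minimality, and $\{i:b_i>c\}$ is not persistent by Assumption~\ref{as:red}\textbf{a}.

By Lemma~\ref{le:spread}, all upper registers end in $[c,b^+]$ and all lower registers end in $[b^-,c]$. The midpoints lie in $[(b^-+c)/2,(c+b^+)/2]$. \hfill$\blacksquare$

\subsubsection*{Proof of Lemma~\ref{le:routines}c}
By Theorem~\ref{th:local}\textbf{b}, each computed vector is the truncation of a convex combination of earlier normal vectors. There are $\Theta$ successive truncations. Hence all normal vectors stay in $\B$, and within $\Theta\chi_2$ of the convex hull of the $u_i$. Let $z^\ell$ be the point of that hull nearest to $z_1^\ell$.

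In a push along $h$, call an agent informed after $j$ steps if its vector $z$ satisfies $h^\top z\ge c-j\chi_2\|h\|$. Theorem~\ref{th:local}\textbf{b} and Lemma~\ref{le:spread} give:
\begin{itemize}[leftmargin=2em]
\item[($*$)] If the agents that start with $h^\top z<c$ do not form a persistent set, then all agents end with $h^\top z\ge c-T\chi_2\|h\|$.
\end{itemize}

Choose $c$ for coordinate $q$ as in the proof of part \textbf{b}. By ($*$), one pair of pushes along $\pm e_q$, followed by averaging, takes the range $R$ of that coordinate to at most $R/2+2(T+1)\chi_2$. Each later truncation increases the range by at most $2\chi_2$. So every coordinate ends with range at most $2^{1-H}+2\Theta\chi_2$, and
\[
\|z_i^\ell-z^\ell\|\le n2^{1-H}+3n\Theta\chi_2\le\delta .
\]

It remains to find a long $z^\ell$. Put $\lambda=(2nm)^{-n}$ and $\pi_i(\sigma)=(1,\sigma,\dots,\sigma^{n-1})\,u_i$. Suppose that $|\pi_i|<\lambda$ at $n$ of the $nm$ nodes. The nodes lie in $[0,1]$ and are at least $1/(nm)$ apart. So the absolute values of the coefficients of each Lagrange basis polynomial on these $n$ nodes sum to at most $(2nm)^{n-1}$. Interpolation gives $\|u_i\|<n\lambda(2nm)^{n-1}\le\frac12$, a contradiction.

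Each agent thus excludes at most $n-1$ nodes, and some node has $|\pi_i|\ge\lambda$ for all $i\in\V$. For its two directions $\pm h$, the sets $\{i:h^\top u_i<\lambda\}$ and $\{i:-h^\top u_i<\lambda\}$ are disjoint. One of them is not persistent; let $h_\ell$ be the corresponding direction. Apply ($*$) with $c=\lambda-\chi_2\|h_\ell\|$, which allows for the truncation of the inputs. Accounting for the later truncations gives $h_\ell^\top z_1^\ell\ge\lambda-\Theta\chi_2\|h_\ell\|$. Since $\|h_\ell\|\le n$,
\[
\|z^\ell\|\ge\lambda/n-2\Theta\chi_2\ge2\rho-\delta\ge\rho .
\]
This completes the proof. \hfill$\blacksquare$

\end{document}
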